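\documentclass[10pt,conference]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\eps}{\bar\epsilon}
\newcommand{\cpe}{c_{\mathrm{pe}}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\col}{col}

\title{A Short Stability Proof for Data-Driven Predictive Control via Approximate Koopman Embeddings, with Corrected Hypotheses}
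\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Taghieh and Park state that robust data-driven model predictive control practically exponentially stabilizes a nonlinear system with a sufficiently accurate Koopman linear embedding. We show that the statement is false as printed, even for a scalar linear plant, and we give a short proof of its full conclusion under corrected hypotheses. We restore the noise-scaled regularization weight of the scheme they cite, center the data at the setpoint, and keep their premise that the plant operates in a compact region. We also require an interior setpoint input, a detectable lifted model whose observable part is nontrivial and controllable, and a lifting that preserves the distance to the equilibrium up to constant factors. Examples show that none of these corrections can simply be dropped. The proof shows that the square root of the optimal cost contracts up to a small error. It constructs one feasible point and needs no storage function, no sensitivity analysis, and no earlier stability theorem. It also covers the printed, unscaled weight when that weight is small enough.
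\end{abstract}

\section{Introduction}
\subsection{Motivation and Background}

By the fundamental lemma \cite{willems}, the windows of one sufficiently exciting experiment span all finite trajectories of a controllable linear time-invariant (LTI) system. Model predictive control (MPC) can therefore be run on recorded data in place of a model \cite{coulson}. Berberich, K\"ohler, M\"uller and Allg\"ower \cite{berberich} proved that a regularized multi-step scheme of this kind is practically exponentially stable under bounded output noise.

Two proof strategies are in use for such results. The \emph{direct} one \cite{berberich} bounds the optimal cost, bounds the prediction error, proves recursive feasibility, and then analyzes the sum of the optimal cost and a storage function, for suitably tuned regularization. It has been adapted to schemes without terminal constraints \cite{bongard} and to feedback-linearizable plants \cite{alsalti}. The \emph{inherent robustness} strategy \cite{tracking,inherent} is the simplest that we know. It treats a variant of the scheme and compares its minimizer with that of a nominal problem. This takes a sensitivity analysis of quadratic programs, under polytopic constraints and a constraint qualification, followed by a robustness proof for the nominal controller, again with a storage function. The recent analysis of general terminal ingredients in \cite{yang} uses tools from both strategies.

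Koopman embeddings connect this linear theory to nonlinear plants. One can identify a lifted linear predictor \cite{korda}, or, if the embedding is exact, represent trajectories by data without knowing the lifting \cite{shang}. Taghieh and Park \cite{source} consider approximate embeddings. Their main result \cite[Theorem~4]{source} asserts practical exponential stability of the nonlinear closed loop. Its proof regards the embedding error as output noise and invokes \cite[Theorem~3]{berberich}, so it rests on the whole direct analysis.

That result cannot be proved exactly as printed, because it is false. The cost in \cite{source} omits a factor that appears in \cite{berberich}, and without this factor the controller can destabilize the plant $x_{k+1}=u_k$. The reduction to \cite{berberich} also uses structural properties that are not among the hypotheses.

This paper corrects the statement and proves it from elementary linear algebra. It makes three contributions. (i)~We prove the full conclusion of \cite[Theorem~4]{source}, with the same noise level and constraints, for the weight of \cite{berberich} and arbitrary positive regularization parameters (Corollary~\ref{cor:main}). This requires centered data, operation in a compact region with an interior setpoint input (Assumption~\ref{ass:operating}), and controllability, detectability and norm conditions on the embedding (Assumption~\ref{ass:structure}). (ii)~Under the same assumptions, the proof covers the printed weight when it is small, and gives an ultimate bound linear in the noise level (Theorem~\ref{thm:main}). (iii)~We show that none of the corrections can simply be dropped (Proposition~\ref{prop:false}). The generator embedding of \cite{source} violates Assumption~\ref{ass:structure}, and we make no stability claim for it.

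\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\Ball_h$ for the closed ball of radius $h$ about the origin, and $u_{[i,j]}:=\col(u_i,\dots,u_j)$. A finite sequence is identified with its stacked vector. For a sequence of length $N$, the Hankel matrix $\calH_M(u)$ has columns $u_{[j,j+M-1]}$, $0\le j\le N-M$. The sequence is \emph{persistently exciting of order $M$} if this matrix has full row rank.

The relation $a\lesssim b$ means $a\le Kb$, where $K$ depends only on the \emph{fixed quantities} $A,B,C,D,\kappa,\calX,\calU,x_s,L,N,Q,R,\lambda_\sigma$ introduced below. In particular, $K$ does not depend on time, on the recorded values, or on $\eps$, $\cpe$ and $\mu$.

\section{Nonlinear System Model}

The plant is
\begin{equation}\label{eq:plant}
x_{k+1}=f(x_k,u_k),\qquad y_k=g(x_k,u_k),
\end{equation}
with an equilibrium $(x_s,u_s,y_s)$. One offline trajectory $(u^d,y^d)$ of length $N$ has been recorded. Unless stated otherwise, the data are \emph{centered}: all inputs and outputs, including the recorded ones, are measured from the setpoint, so that $u_s=0$ and $y_s=0$. Remark~\ref{rem:raw} treats uncentered data.

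\begin{assumption}[Operating Region]\label{ass:operating}
The sets $\calX\ni x_s$ and $\calU$ are compact, and $u_s\in\operatorname{int}\calU$. The offline and online trajectories, including the samples that initialize the controller, stay in $\calX\times\calU$.
\end{assumption}

The controller has no state constraint. As in \cite[Assumption~1 and Lemma~3]{source}, operation in $\calX$ is a premise. Interiority of $u_s$ is a standing assumption of \cite{berberich}.

\section{Analysis of the Approximate Koopman Embedding}

\subsection{Definition and Structural Conditions}

\begin{definition}[Approximate Embedding \cite{source}]\label{def:embedding}
A map $\Phi$ into $\R^n$ and matrices $A,B,C,D$ form an \emph{approximate Koopman embedding} of \eqref{eq:plant} if, along trajectories in $\calX\times\calU$, the variable $z_k:=\Phi(x_k)-\Phi(x_s)$ obeys
\begin{equation}\label{eq:lifted}
z_{k+1}=Az_k+Bu_k+e_k,\quad y_k=Cz_k+Du_k+\eta_k,
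\end{equation}
with $\norm{e_k}\le\epsilon_A\norm{z_k}+\epsilon_B\norm{u_k}+c_0$ and $\norm{\eta_k}\le\epsilon_C\norm{z_k}$.
\end{definition}

The lifted dimension $n$ is called $n_z$ in \cite{source}. Let $\mathrm{diam}_z$ and $\mathrm{diam}_u$ be the suprema of $\norm{\Phi(x)-\Phi(x_s)}$ on $\calX$ and of $\norm{u}$ on $\calU$. The two residuals are bounded by
\[
\bar e:=\epsilon_A\mathrm{diam}_z+\epsilon_B\mathrm{diam}_u+c_0,\qquad \bar\eta:=\epsilon_C\mathrm{diam}_z .
\]
For a horizon $L\ge2n$, the noise level of \cite{source} is
\begin{equation}\label{eq:eps}
\eps:=\norm{C}\,\bar e\sum_{l=0}^{L-2}\norm{A}^l+\bar\eta .
\end{equation}

\begin{assumption}[Structure of the Embedding]\label{ass:structure}
The plant has an approximate Koopman embedding, with reachable subspace $\calR$ and unobservable subspace $\calN$, such that:
\begin{enumerate}
\item[(S1)] $C\ne0$ and $\calR+\calN=\R^n$;
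\item[(S2)] $(C,A)$ is detectable;
\item[(S3)] for some $\kappa\ge1$ and all $x\in\calX$,
\[
\kappa^{-1}\norm{x-x_s}\le\norm{\Phi(x)-\Phi(x_s)}\le\kappa\norm{x-x_s}.
\]
\end{enumerate}
\end{assumption}

\begin{remark}[Role of the Conditions]
The lifted model need not be controllable or observable. The conditions stand in for two unjustified steps in \cite{source}. First, that proof replaces the lifted model by a minimal realization of its transfer function. The two have the same input-output trajectories only if $\calR+\calN=\R^n$; see \cite{yu} for the role of this subspace in the fundamental lemma. Second, it turns an estimate for that realization into one for $\norm{x-x_s}$, which is the purpose of (S2) and (S3). Condition (S3) holds for any Lipschitz lifting that includes the state among its coordinates.
\end{remark}

\subsection{Perturbed Trajectories of the Observable Part}

Let the rows of $P\in\R^{\nu\times n}$ be an orthonormal basis of $\calN^\perp$. Put $\zeta_k:=Pz_k$, $A_o:=PAP^\top$, $B_o:=PB$ and $C_o:=CP^\top$. Since $A\calN\subset\calN\subset\ker C$, we have $PA=A_oP$ and $C=C_oP$. The \emph{nominal model} $(A_o,B_o,C_o,D)$ has order $\nu\le n$ and is observable by construction. It is controllable because $P\calR=\R^\nu$ by (S1).

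\begin{definition}[$r$-Trajectory]
For $r\ge0$, an \emph{$r$-trajectory on $[i,j]$} is a triple $\theta=(u_{[i,j]},\zeta_{[i,j+1]},y_{[i,j]})$ such that, for $i\le k\le j$,
\begin{align*}
\norm{\zeta_{k+1}-A_o\zeta_k-B_ou_k}&\le r\bar e,\\
\norm{y_k-C_o\zeta_k-Du_k}&\le r\bar\eta .
\end{align*}
\end{definition}

The plant generates $1$-trajectories, and the nominal model generates $0$-trajectories. If each $\theta^j$ is an $r_j$-trajectory, then $\sum_j\alpha_j\theta^j$ is a $(\sum_j|\alpha_j|r_j)$-trajectory.

\begin{lemma}[Linear Estimates]\label{lem:linear}
Let $\theta$ be an $r$-trajectory on $[i,j]$, where $n\le j-i+1\le N$. Then
\begin{align}
\norm{\theta}&\lesssim\norm{u}+\norm{\zeta_i}+r\eps,\label{eq:forward}\\
\norm{\theta}&\lesssim\norm{u}+\norm{y_{[i,i+n-1]}}+r\eps.\label{eq:observe}
\end{align}
If $\zeta_i=0$ and $u_{[i,i+n-1]}=0$, then
\begin{equation}\label{eq:sharp}
\norm{y_k}\le r\eps,\qquad i\le k<i+n .
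\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:eps}, $\bar e\le\eps/\norm{C}$ and $\bar\eta\le\eps$. The triple $\theta$ is a fixed linear function of $u$, $\zeta_i$ and the residuals, which gives \eqref{eq:forward}. By observability, $\zeta_i$ is a fixed linear function of the first $n$ inputs, outputs and residuals, which gives \eqref{eq:observe}. In the last case, $\norm{A_o}\le\norm{A}$ and $\norm{C_o}\le\norm{C}$ yield $\norm{y_k}\le r\norm{C}\bar e\sum_{l=0}^{k-i-1}\norm{A}^l+r\bar\eta\le r\eps$.
\end{proof}

\section{Stability of Data-Driven MPC by Contraction of the Optimal Cost}

Up to and including Corollary~\ref{cor:main}, Assumptions~\ref{ass:operating} and~\ref{ass:structure} are in force, $L\ge2n$, and $u^d$ is persistently exciting of order $L+2n$.

\subsection{Data-Driven Representation and Control Scheme}

At time $t$ the controller knows the window $\xi_t:=\col(u_{[t-n,t-1]},y_{[t-n,t-1]})$. With $\hat u,\hat y,\sigma$ indexed by $[-n,L-1]$, it solves
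\begin{subequations}\label{eq:mpc}
\begin{align}
\min_{\alpha,\sigma,\hat u,\hat y}\ &\sum_{k=0}^{L-1}\ell(\hat u_k,\hat y_k)+\mu\norm{\alpha}^2+\lambda_\sigma\norm{\sigma}^2\\
\text{s.t. }\ &\hat u=\calH_{L+n}(u^d)\alpha,\quad \hat y=\calH_{L+n}(y^d)\alpha+\sigma,\label{eq:hankel}\\
&\col(\hat u_{[-n,-1]},\hat y_{[-n,-1]})=\xi_t,\label{eq:initial}\\
&\hat u_{[L-n,L-1]}=0,\quad\hat y_{[L-n,L-1]}=0,\label{eq:terminal}\\
&\hat u_k\in\calU,\quad\norm{\sigma_k}_\infty\le\eps(1+\norm{\alpha}_1)\quad\forall k.\label{eq:slack}
\end{align}
\end{subequations}
Here $\ell(u,y)=u^\top Ru+y^\top Qy$ with $Q,R\succ0$, and $\lambda_\sigma>0$. The inputs $\hat u_{[0,n-1]}$ of any minimizer are applied, and the problem is solved again at time $t+n$. The weight is $\mu=\lambda_\alpha\eps$ in \cite[Problem~(6)]{berberich}, which is the scheme that \cite{source} says it uses. It is printed as $\mu=\lambda_\alpha$ in \cite[(17)]{source}. To cover both, we allow any $\mu>0$, and also $\mu=0$ when $\eps=0$.

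Let $s_t$ be the \emph{square root} of the optimal cost, with $s_t=\infty$ if \eqref{eq:mpc} is infeasible. A feasible problem has a minimizer, since its cost is coercive on a closed set. (If $\mu=\eps=0$, then $\sigma=0$, and this applies after eliminating $\alpha$.)

Let $\zeta^{\mathrm{nom}}$ be the state of the nominal model driven by $u^d$ from the offline initial state $\zeta^d_0$. Following \cite{berberich,source}, set
\[
H_{ux}:=\begin{bmatrix}\calH_{L+n}(u^d)\\ \calH_1(\zeta^{\mathrm{nom}}_{[0,N-L-n]})\end{bmatrix},\qquad \cpe:=\norm{H_{ux}^\dagger}^2 .
\]
We use one external result \cite[Corollary~2]{willems}, \cite[Theorem~1]{vanwaarde}: if a controllable LTI system of order $\nu$, with state $\zeta$, is driven by an input $u$ that is persistently exciting of order $M+\nu$, then $\col(\calH_M(u),\calH_1(\zeta_{[0,N-M]}))$ has full row rank. Hence the pseudoinverse $H_{ux}^\dagger$ is a right inverse.

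The small parameter of the analysis is
\begin{equation}\label{eq:delta}
\delta:=\big(\mu\cpe+\eps^{\,2}/\mu\big)^{1/2},\qquad 0/0:=0,
\end{equation}
and we assume $\delta\le1$. By definition, $\eps\le\delta\sqrt\mu$ and $\sqrt{\mu\cpe}\le\delta$. The least singular value of $H_{ux}$ is at most the norm of its first row, so $1\le N\,\mathrm{diam}_u^2\,\cpe$. Consequently, for every $\alpha$,
\begin{equation}\label{eq:small}
1\lesssim\cpe,\qquad \eps\lesssim\delta^2,\qquad \eps\norm{\alpha}_1\lesssim\delta\sqrt\mu\norm{\alpha}.
\end{equation}

\subsection{From Data to Model and Back}

We compare two kinds of trajectories on $[-n,L-1]$.
\begin{itemize}
\item The \emph{data trajectory} is $\tau(\alpha):=\sum_j\alpha_j\tau^j$, where $\tau^j$ is the window of the offline triple $(u^d,\zeta^d,y^d)$ that starts at time $j$. It is an $\norm{\alpha}_1$-trajectory. Constraint \eqref{eq:hankel} says that its input is $\hat u$ and its output is $\hat y-\sigma$.
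\item The \emph{continuation} $\pi_t(v)$ copies the plant over $[t-n,t-1]$, and then follows the nominal model from $\zeta_t$ under the input $v=v_{[0,L-1]}$. It is a $1$-trajectory.
\end{itemize}
For such trajectories, $|\theta|_\ell:=(\sum_{k=0}^{L-1}\ell(u_k,y_k))^{1/2}$ is a seminorm, and $|\theta|_\ell\lesssim\norm{\theta}$.

\begin{lemma}[From Data to Model]\label{lem:predict}
For a minimizer of \eqref{eq:mpc} at time $t$, the output $y^\pi$ of $\pi:=\pi_t(\hat u_{[0,L-1]})$ satisfies
\[
\norm{y^\pi-\hat y}\lesssim\omega_t:=\eps+\delta s_t .
\]
\end{lemma}

\begin{proof}
The difference $\pi-\tau(\alpha)$ is a $(1+\norm{\alpha}_1)$-trajectory with zero input. Its output is $y^\pi-\hat y+\sigma$, which equals $\sigma$ on $[-n,-1]$. By \eqref{eq:observe} and \eqref{eq:slack}, $\norm{y^\pi-\hat y}\lesssim\eps(1+\norm{\alpha}_1)$. Now use \eqref{eq:small} and $\sqrt\mu\norm{\alpha}\le s_t$.
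\end{proof}

Conversely, a continuation that ends near the origin yields a feasible point of nearly the same cost. Its input needs a small correction on $\calI:=[L-2n,L-n-1]$.

\begin{lemma}[From Model to Data]\label{lem:realize}
There are $K,\delta_1>0$, depending only on the fixed quantities, with the following property. Let $v\in\calU^L$ vanish on $[L-n,L-1]$. Let $d$ be the state of $\pi:=\pi_t(v)$ at index $L-n$, and put
\[
\omega:=\norm{d}+\eps+\delta\norm{\pi}.
\]
If $\delta\le\delta_1$ and $v_k+\Ball_{K\omega}\subset\calU$ for all $k\in\calI$, then
\[
s_t\le|\pi|_\ell+K\omega .
\]
\end{lemma}

\begin{proof}
For an $r$-trajectory $\theta$ with input $u$ and initial state $\zeta_{-n}$, define the linear maps
\[
\alpha(\theta):=H_{ux}^\dagger\col(u,\zeta_{-n}),\qquad T\theta:=\tau(\alpha(\theta)).
\]
Then $T\theta-\theta$ is an $(r+\norm{\alpha(\theta)}_1)$-trajectory with zero input and initial state $\sum_j\alpha_j(\theta)(\zeta^d_j-\zeta^{\mathrm{nom}}_j)$. By \eqref{eq:forward}, $\norm{\zeta^d_j-\zeta_j^{\mathrm{nom}}}\lesssim\eps$. Since $\norm{\alpha(\theta)}\le\sqrt{\cpe}\norm{\theta}$, estimates \eqref{eq:forward} and \eqref{eq:small} give
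\begin{equation}\label{eq:T}
\sqrt\mu\norm{\alpha(\theta)}\le\delta\norm{\theta},\qquad\norm{T\theta-\theta}\lesssim r\eps+\delta\norm{\theta}.
\end{equation}

Let $E\theta\in\R^{2\nu}$ stack the states of $\theta$ at indices $-n$ and $L-n$. By controllability, there is a fixed linear map $\Gamma$ from $\R^{2\nu}$ to $0$-trajectories with input supported on $\calI$, such that $E\Gamma=I$. By \eqref{eq:T}, $\norm{ET\Gamma-I}\le1/2$ when $\delta_1$ is small. Also by \eqref{eq:T}, the right side of
\[
ET\Gamma w=\col(\zeta_{t-n},0)-ET\pi
\]
has norm $\lesssim\omega$, because $E\pi=\col(\zeta_{t-n},d)$. So this equation has a solution with $\norm{w}\lesssim\omega$. For the $1$-trajectory $\theta:=\pi+\Gamma w$ and $\alpha:=\alpha(\theta)$, we obtain
\begin{equation}\label{eq:pinned}
ET\theta=\col(\zeta_{t-n},0),\quad \norm{T\theta-\pi}+\sqrt\mu\norm{\alpha}\lesssim\omega .
\end{equation}

Let $\hat u$ be the input of $T\theta=\tau(\alpha)$. It differs from that of $\pi$ only on $\calI$, and there by $\lesssim\omega$. It therefore meets all input constraints if $K$ is large. Let $\hat y$ be the output of $T\theta$ on $[0,L-n-1]$, and define it elsewhere by \eqref{eq:initial} and \eqref{eq:terminal}. Then \eqref{eq:hankel} determines $\sigma$, which vanishes outside the first and last $n$ indices. On the first $n$ it is the output of $\pi-T\theta$, and on the last $n$ it is the output of $-T\theta$. Both pieces have zero input and, by \eqref{eq:pinned}, zero initial state. Hence \eqref{eq:sharp} gives \eqref{eq:slack}, and the point is feasible.

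Finally, $\norm{\sigma}\lesssim\omega$ by \eqref{eq:slack}, \eqref{eq:small} and \eqref{eq:pinned}. Thus, for $K$ large,
\[
s_t\le|T\theta|_\ell+\sqrt\mu\norm{\alpha}+\sqrt{\lambda_\sigma}\norm{\sigma}\le|\pi|_\ell+K\omega.\qedhere
\]
\end{proof}

\subsection{Practical Exponential Stability}

For $h\ge0$, let $\calX(h)$ consist of the states $x\in\calX$ such that the nominal model can be steered from $P(\Phi(x)-\Phi(x_s))$ to $0$ in $L-n$ steps, by inputs with $v_k+\Ball_h\subset\calU$. As $h\downarrow0$, these sets grow and exhaust the states that can be steered by interior inputs. For small $h$, the set $\calX(h)$ contains a neighborhood of $x_s$ in $\calX$, by controllability, (S3) and $0\in\operatorname{int}\calU$.

\begin{theorem}[Stability for a General Weight]\label{thm:main}
Let Assumptions~\ref{ass:operating} and~\ref{ass:structure} hold, let $L\ge2n$, and let the data be centered, with $u^d$ persistently exciting of order $L+2n$. For every $S>0$ there are $\delta_0,c>0$ and $\rho\in(0,1)$, depending only on $S$ and the fixed quantities, such that the following holds whenever $\delta\le\delta_0$. The set $\calX(c\delta)$ contains a neighborhood of $x_s$ in $\calX$. If $x_0\in\calX(c\delta)$, or if $s_0\le S$, then \eqref{eq:mpc} is feasible at $t=0,n,2n,\dots$, and for all $k\ge0$,
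\begin{equation}\label{eq:bound}
\norm{x_k-x_s}\le c\rho^k\big(\norm{x_0-x_s}+\delta\norm{\xi_0}\big)+c\,\eps .
\end{equation}
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:realize} to three inputs.

\emph{The steering input.} Let $x_0\in\calX(c\delta)$, and let $v$ be its steering input followed by $n$ zeros. Then $d=0$. By \eqref{eq:forward}, compactness and (S3), $\norm{\pi_0(v)}\lesssim1$, so $\omega\lesssim\delta$. For $c$ large, Lemma~\ref{lem:realize} gives $s_0\lesssim1$, with a constant independent of $c$ and $S$. After enlarging $S$, it suffices to treat $s_0\le S$. From now on, constants may also depend on $S$.

\emph{The zero input.} For $v=0$ we have $\norm{d}+|\pi|_\ell\lesssim\norm{\zeta_t}$ by \eqref{eq:forward}, and $\norm{\pi}\lesssim\norm{\xi_t}+\eps$ by \eqref{eq:observe}. It follows that
\begin{equation}\label{eq:upper}
s_t\le2S\ \Longrightarrow\ s_t\lesssim\norm{\zeta_t}+\delta\norm{\xi_t}+\eps .
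\end{equation}
Indeed, if the sum on the right is below a fixed positive threshold, Lemma~\ref{lem:realize} applies because $0\in\operatorname{int}\calU$. Above that threshold, the bound $s_t\le2S$ suffices.

\emph{The shifted input.} Suppose $s_t\le S$, and split the stage cost of the applied minimizer as
\[
a^2:=\sum_{k=0}^{n-1}\ell(\hat u_k,\hat y_k),\qquad b^2:=\sum_{k=n}^{L-1}\ell(\hat u_k,\hat y_k).
\]
Then $a^2+b^2\le s_t^2$. Let $v$ be $\hat u_{[n,L-1]}$ followed by $n$ zeros, and put $\pi':=\pi_{t+n}(v)$. The first $L$ steps of $\pi'$ and the last $L$ steps of $\pi_t(\hat u_{[0,L-1]})$ have the same input and the same initial state $\zeta_t$. By \eqref{eq:forward} and Lemma~\ref{lem:predict}, the first $L$ outputs of $\pi'$ therefore differ from $\hat y_{[0,L-1]}$ by $\lesssim\omega_t$.

By \eqref{eq:terminal}, the restriction of $\pi'$ to $[L-2n,L-1]$ thus has zero input, and its first $n$ outputs are $\lesssim\omega_t$. By \eqref{eq:observe}, this whole restriction is $\lesssim\omega_t$, including the state $d$ at index $L-n$. Hence
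\begin{equation}\label{eq:head}
|\pi'|_\ell-b\lesssim\omega_t,\qquad\norm{\xi_{t+n}}\lesssim a+\omega_t ,
\end{equation}
and $\norm{\pi'}\lesssim s_t+\omega_t$ by \eqref{eq:observe}. So the error in Lemma~\ref{lem:realize} is $\omega\lesssim\omega_t\lesssim\delta$. Since $v$ vanishes on $\calI$, that lemma applies for small $\delta_0$. It gives feasibility at time $t+n$, together with $s_{t+n}-b\lesssim\omega_t$ and $s_{t+n}\le2S$.

\emph{Contraction.} By \eqref{eq:observe}, $\norm{\zeta_{t+n}}\lesssim\norm{\xi_{t+n}}+\eps$. Thus \eqref{eq:upper} and \eqref{eq:head} give a second bound, $s_{t+n}\lesssim a+\omega_t$. For some constant $\gamma\ge1$, the two bounds combine to
\begin{equation}\label{eq:key}
s_{t+n}\le\min\{b,\gamma a\}+\gamma\omega_t\le\frac{\gamma}{\sqrt{1+\gamma^2}}\,s_t+\gamma\omega_t ,
\end{equation}
because $(1+\gamma^{-2})\min\{b,\gamma a\}^2\le b^2+a^2$. Fix $q$ with $\gamma/\sqrt{1+\gamma^2}<q<1$. For small $\delta_0$, \eqref{eq:key} and \eqref{eq:small} yield $s_{t+n}\le qs_t+\gamma\eps\le S$. By induction, the problem remains feasible and $s_{jn}\le q^js_0+\gamma\eps/(1-q)$. By \eqref{eq:head},
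\[
\norm{u_k}+\norm{y_k}\lesssim q^{k/n}s_0+\eps,\qquad k\ge0 .
\]

\emph{The state.} By (S2), choose $F$ so that $A-FC$ has spectral radius below one. Then \eqref{eq:lifted} reads
\[
z_{k+1}=(A-FC)z_k+(B-FD)u_k+Fy_k+e_k-F\eta_k .
\]
Take $\rho<1$ larger than both this spectral radius and $q^{1/n}$. Summing the recursion gives $\norm{z_k}\lesssim\rho^k(\norm{z_0}+s_0)+\eps$. Now \eqref{eq:upper} at $t=0$, the bound $\norm{\zeta_0}\le\norm{z_0}$ and (S3) give \eqref{eq:bound} for $c$ large. Lastly, decrease $\delta_0$ so that $\calX(c\delta_0)$ contains a neighborhood of $x_s$ in $\calX$.
\end{proof}

Conditions (a)--(d) and inequality \eqref{eq:claim} below are those of \cite[Theorem~4]{source}. We take $\delta_0,c,\rho$ from Theorem~\ref{thm:main}, say with $S=1$.

\begin{corollary}[Corrected Theorem of Taghieh and Park]\label{cor:main}
Let Assumptions~\ref{ass:operating} and~\ref{ass:structure} hold, with centered data. Suppose that (a)~$u^d$ is persistently exciting of order $L+2n$, (b)~$L\ge2n$, (c)~$\lambda_\alpha,\lambda_\sigma>0$, and (d)~$\cpe\eps$ is sufficiently small. Then the scheme is recursively feasible and
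\begin{equation}\label{eq:claim}
\norm{x_k-x_s}\le c'\rho^k\norm{x_0-x_s}+\beta(\eps),\qquad k\ge0,
\end{equation}
in each of the following cases.
\begin{enumerate}
\item[(i)] The weight is $\mu=\lambda_\alpha\eps$, and $x_0\in\calX(c'\sqrt{\cpe\eps})$. Here $\beta(\eps)=c'\sqrt{\cpe\eps}$.
\item[(ii)] The weight is $\mu=\lambda_\alpha$ with $\lambda_\alpha\cpe\le\delta_0^2/2$. The controller starts at time $n$, after its first window has been measured under the input $u_s$, and $x_n\in\calX(c\delta)$. Here $\beta(\eps)=c'\eps$.
\end{enumerate}
The constant $c'$ and the threshold in (d) depend only on $\lambda_\alpha$ and the fixed quantities. For given $\cpe$, both regions grow as $\eps\to0$. For $\eps=0$ the stability is exponential.
\end{corollary}

\begin{proof}
(i) By \eqref{eq:small}, $\delta^2=(\lambda_\alpha\cpe+\lambda_\alpha^{-1})\eps$ is at most a constant times $\cpe\eps$, so (d) gives $\delta\le\delta_0$. By compactness, (S3) and \eqref{eq:lifted}, $\norm{\xi_0}\lesssim1$. Hence $\delta\norm{\xi_0}+\eps\lesssim\delta$, and \eqref{eq:bound} gives \eqref{eq:claim}.

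(ii) Since $\eps\lesssim\cpe\eps$, condition (d) gives $\eps^{\,2}/\lambda_\alpha\le\delta_0^2/2$, and so $\delta\le\delta_0$. By \eqref{eq:lifted} and (S3), $\norm{\xi_n}$ and $\norm{x_k-x_s}$, $0\le k\le n$, are all $\lesssim\norm{x_0-x_s}+\eps$. Apply Theorem~\ref{thm:main} from time $n$.
\end{proof}

\begin{remark}[Uncentered Data]\label{rem:raw}
Case (i) also holds for uncentered data if $(u_s,y_s)$ is the input-output pair of a constant $0$-trajectory $\theta_s$, as it is in the LTI setting of \cite{berberich}. Form $H_{ux}$ from the nominal offline trajectory plus $\theta_s$, impose (a) on the uncentered input, and count $\theta_s$ among the fixed quantities. In deviation variables, \eqref{eq:hankel} then involves $\tau(\alpha)=\sum_j\alpha_j(\tau^j+\theta_s)-\theta_s$. This is still an $\norm{\alpha}_1$-trajectory, so Lemma~\ref{lem:predict} is unchanged. In Lemma~\ref{lem:realize}, use $\alpha(\theta+\theta_s)$ in place of $\alpha(\theta)$. The map $T$ becomes affine and satisfies \eqref{eq:T} with $\norm{\theta}+\norm{\theta_s}$ in place of $\norm{\theta}$. Its linear part, which enters the matrix $ET\Gamma$, satisfies \eqref{eq:T} as written. The later error terms $\eps$ thus become $\eps+\delta\norm{\theta_s}\lesssim\delta$, which leaves case (i) unchanged.
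\end{remark}

\begin{remark}[Relation to Earlier Proofs]
Lemma~\ref{lem:predict} is a version of \cite[Lemma~2]{berberich}. The use of $H_{ux}^\dagger$, and of a shifted input with a deadbeat correction, also comes from \cite{berberich}. Bounding the tail of an optimal cost by a multiple of its first terms is familiar from relaxed dynamic programming \cite{gruene}, and finite-step observability is used in MPC stability analysis in \cite{koehler}. Taking the square root of a quadratic Lyapunov function is a standard device.

The simplification comes from Lemma~\ref{lem:realize} and inequality \eqref{eq:key}. One construction gives the region of attraction, the cost bound and recursive feasibility. Since the controller applies $n$ inputs at once, the cost it has just incurred bounds the next optimal cost, so no storage function is needed. Errors add by the triangle inequality, so no squared error terms have to be balanced by tuning $\lambda_\alpha$ and $\lambda_\sigma$. Unlike \cite{inherent}, we never compare minimizers, and we need neither convexity nor a constraint qualification.

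Lemma~\ref{lem:realize} also closes a gap. The bound in \cite[Lemma~3]{source} covers $L$ samples, whereas \cite{berberich} needs one LTI trajectory within $\eps$ of all $N$ samples. Fixing both states in \eqref{eq:pinned} means that the exact value of $\eps$ is needed over only $n$ samples at a time.
\end{remark}

\subsection{Failure Without the Corrections}

\begin{proposition}[Counterexamples]\label{prop:false}
Each of the following occurs with $\eps=0$ and conditions (a)--(d) satisfied.
\begin{enumerate}
\item[(i)] With the printed weight $\mu=\lambda_\alpha$, the closed loop can be unstable although the data are centered and Assumptions~\ref{ass:operating} and~\ref{ass:structure} hold.
\item[(ii)] With $\mu=\lambda_\alpha\eps$, feasibility or \eqref{eq:claim} can fail in every neighborhood of $x_s$ if any one of these requirements is dropped: centering, $u_s\in\operatorname{int}\calU$, either part of (S1), (S2), or either inequality in (S3).
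\end{enumerate}
\end{proposition}

\begin{proof}
See the Appendix.
\end{proof}

\subsubsection*{Consequence for the Synchronous Generator}
In the seven-dimensional embedding of \cite{source}, the fourth coordinate vector is an unobservable eigenvector with eigenvalue $1$, so (S2) fails. The sixth coordinate vanishes on both $\calR$ and $\calN$, so (S1) fails as well. Our results therefore do not apply to this embedding. We also do not address the refined ultimate bound in \cite[Theorem~7]{source}.

\section{Conclusion}
The stability theorem of \cite{source} is false as printed. Its conclusion holds for the noise-scaled weight of \cite{berberich}, with centered data, under Assumptions~\ref{ass:operating} and~\ref{ass:structure}. Up to small errors, the next optimal cost is at most the unused part of the current one, and also at most a multiple of the used part. These two bounds force a contraction. Embeddings with uncontrollable observable modes, such as that of the generator, remain outside this argument.

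\appendices
\section{Proof of Proposition~\ref{prop:false}}

In all examples $\eps=0$. Hence $\sigma=0$, condition (d) is automatic, and \eqref{eq:claim} would mean exponential stability.

\noindent\textbf{The printed weight.}
Take $x_{k+1}=u_k$, $y_k=x_k$ and $\Phi(x)=x$, with equilibrium $0$ and $\calX=\calU=[-4,4]$. Let $L=3$, $Q=R=1$, $x^d_0=0$ and
\[
u^d=(1,0,0,0,0,1,4,0,0).
\]
This input is persistently exciting of order $5=L+2n$. In the coordinates $(\hat y_{-1},\hat u_{-1},\hat u_0,\hat u_1,\hat u_2)$, which determine a prediction, the data matrix is
\[
\begin{bmatrix}
0&1&0&0&0&0\\
1&0&0&0&0&1\\
0&0&0&0&1&4\\
0&0&0&1&4&0\\
0&0&1&4&0&0
\end{bmatrix}.
\]
Write $x=x_t=\hat u_{-1}$ and $v=\hat u_0$, and number the columns from $1$ to $6$. The initial constraint fixes $\alpha_2$ and gives $\alpha_1=x/2-w$ and $\alpha_6=x/2+w$ for some $w$. The terminal constraint reads $\hat u_1=\hat u_2=0$, so $\alpha_4=-4\alpha_5$ and $\alpha_3=16\alpha_5$. Therefore
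\[
v-2x=4w+\alpha_5,\quad \norm{\alpha}^2=\alpha_2^2+\tfrac12x^2+2w^2+273\alpha_5^2 .
\]
For given $v$, the least value of $2w^2+273\alpha_5^2$ is $(v-2x)^2/G$, where $G:=8+1/273$. The stage cost is $x^2+2v^2$. So $v$ minimizes $2v^2+\lambda_\alpha(v-2x)^2/G$, and for $|x_t|\le2$,
\[
x_{t+1}=\frac{2\lambda_\alpha}{\lambda_\alpha+2G}\,x_t .
\]
The factor exceeds $1$ for every $\lambda_\alpha\ge17$. This proves (i).

\noindent\textbf{Centering.}
From here on $\mu=0$. Take $x_{k+1}=x_k/2+u_k-1$, $y_k=x_k$ and $\Phi(x)=x$, with $(x_s,u_s)=(0,1)$, $\calX=[-2,2]$ and $\calU=[0,2]$. Let $L=2$, $Q=9$ and $R=1$. As in \cite{source}, use uncentered Hankel matrices, with the stage cost and terminal constraint taken about the setpoint. Choose data that begin with three samples at the equilibrium, such that $u^d$ and $u^d-1$ are both persistently exciting of order $4$.

The first column is the constant trajectory $(u,y)=(1,0)$. Subtracting it from the others gives the centered columns, which span all length-three trajectories of $y^+=y/2+u$. The predictions are therefore the trajectories of $y^+=y/2+u-w$, with $w\in\R$ free. Thus $\hat y_0=x_t+1-w$ is free, and the constraint $\hat y_1=0$ gives $\hat u_0-1=x_t-\frac32\hat y_0$. Minimizing $9\hat y_0^2+(x_t-\frac32\hat y_0)^2$ gives $\hat u_0-1=\frac45x_t$. Hence $x_{t+1}=1.3\,x_t$ near the equilibrium.

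\noindent\textbf{The remaining conditions.}
The equilibrium is the origin. Unless stated otherwise, $\Phi(x)=x$, the residuals vanish, $\calU=[-1,1]$, and $\calX$ is a product of copies of $[-1,1]$. Any horizon and data satisfying (a) and (b) will do. Two-dimensional states are written $x=(a,b)$.
\begin{itemize}
\item \emph{Interiority.} Let $x^+=x/2+u$ and $y=x$, with $\calU=[0,1]$ and $\calX=[-2,2]$. The terminal constraint is infeasible for $x>0$.
\item \emph{$C\neq0$.} Let $x^+=x$ and $y=0$, with $A=B=C=D=0$ and $\epsilon_A=1$. Then $\eps=0$, but the state never moves.
\item \emph{$\calR+\calN=\R^n$.} Let $a^+=u$, $b^+=b/2$ and $y=x$. Every prediction obeys $b^+=b/2$, so the terminal constraint is infeasible for $b\ne0$.
\item \emph{Detectability.} Let $a^+=u$, $b^+=b$ and $y=a$. The coordinate $b$ never decays.
\item \emph{Lower bound in (S3).} Use the preceding plant with $\Phi(x)=a$.
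\item \emph{Upper bound in (S3).} Let $a^+=b^{1/3}$, $b^+=u^3$ and $y=a$, with $\Phi(x)=(a,b^{1/3})$. From $x_0=(0,b)$ we get $\norm{x_1}\ge|b|^{1/3}$, which contradicts \eqref{eq:claim} as $b\to0$.
\end{itemize}
This proves (ii). \hfill$\square$

\end{document}
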